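\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[top=2.5cm, bottom=3cm, left=3cm, right=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{conject}[thm]{Conjecture}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\title{Eight nodes, one initial state, and the definitive consensus conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how many linear iterations are needed to average the states of the nodes of an undirected graph exactly. The definitive consensus conjecture asserted that a number equal to the diameter always suffices. Hendrickx, Jungers, Olshevsky and Vankeerberghen disproved it with a ten-node graph of diameter two. We give a simpler disproof on an eight-node graph of diameter two: three weights must be nonzero, and the protocol then fails on one explicit initial state. The same argument applies to the ten-node graph. It involves six entries of the product of the update matrices, and we show that on graphs of diameter two, five entries never lead to a contradiction.
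\end{abstract}

\section{Introduction}

Distributed averaging is a basic step of many estimation and optimization methods on networks. With constant weights the average is usually reached only in the limit, and the weights can be tuned to speed up convergence \cite{XB}. Nodes that remember their past states can recover the exact average after finitely many steps \cite{SH}.

Exact averaging is also possible when each node stores a single number, provided the weights may change over time. The design problem is then to factor the averaging matrix into matrices supported on the graph. Such factorizations are studied in \cite{Geo,Kib,Ko}, and in \cite{HSJ} for stochastic factors with positive diagonals. The number of factors is at least the diameter, and Georgopoulos \cite{Geo} conjectured that with arbitrary real weights this bound is always attained.

The main result of Hendrickx, Jungers, Olshevsky and Vankeerberghen \cite{HJOV} is that the conjecture fails, already for a graph of diameter two. Their proof, which is the simplest earlier one we know, takes seven quadratic equations in the weights of a ten-node graph. It solves six of them for relations between the weights and substitutes these into the seventh.

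In this paper we prove the same result without solving for any weight. We place opposite values on two nodes and zero elsewhere. One node can output the average $0$ only if the two values cancel at a hub, and another node can output $0$ only if they do not. The graph has eight nodes, and its diameter can be read off its definition.

Section~\ref{sec:setting} fixes the notation and describes the closest earlier work, including work in network coding. Section~\ref{sec:cx} contains the proof, which relies on no other result. For completeness, Section~\ref{sec:tight} gives short proofs, by classical arguments, of the algebraic criterion of \cite{HJOV} and of its application to distance-regular graphs.

Finally, in Section~\ref{sec:sharp} we show that three steps suffice on our graph, and that in diameter two no disproof can use fewer entries of the matrix product than ours.

\section{Problem setting and previous results}\label{sec:setting}

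\subsection{Problem setting}

Throughout, $\G$ is a connected undirected graph with $N$ nodes and diameter $D(\G)$. We write $\Nb[i]$ for the set consisting of node $i$ and its neighbors, $\e_i$ for the $i$th unit vector, and $\1$ for the all-ones vector. In one step, each node $i$ replaces its state by a linear combination of the states in $\Nb[i]$.

\begin{defn}
A real $N\times N$ matrix $A=[a_{ij}]$ \emph{complies} with $\G$ if $a_{ij}=0$ whenever $j\notin\Nb[i]$. The set of these matrices is denoted by $\M(\G)$.
\end{defn}

A sequence of steps brings every initial state to its average exactly when the product of the corresponding matrices is $\frac1N\1\1^T$.

\begin{conject}[definitive consensus conjecture, \cite{Geo}]\label{conj}
For every connected graph $\G$, the matrix $\frac1N\1\1^T$ is a product of $D(\G)$ matrices of $\M(\G)$.
\end{conject}

In a two-step protocol we call the first update $B$ and the second $A$. Then
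\begin{equation}\label{eq:entry}
[AB]_{ij}=\sum_{k\in\Nb[i]\cap\Nb[j]}a_{ik}b_{kj},
\end{equation}
and we call the nodes of $\Nb[i]\cap\Nb[j]$ the \emph{relays} of the pair $\{i,j\}$.

\subsection{Previous results}

The counterexample of \cite[Proposition 2]{HJOV} has a counterpart in network coding. There, several terminals of a directed acyclic network must each compute the sum of several sources over a finite field. With two sources or two terminals, it is enough that every source be connected to every terminal \cite{RL}. With three of each it is not, as shown independently in \cite{RDK} and \cite[Section V]{RL}. The part of the ten-node graph used in \cite{HJOV} has the shape of their network. The proof in \cite{RL} first determines what two bottleneck edges must carry, and then exhibits two inputs that a terminal cannot tell apart.

Shenvi and Dey \cite[Theorem 1]{SD} characterize the unsolvable connected networks with three sources and three terminals by cut conditions on six source--terminal pairs. The six pairs in our proof form an instance of their pattern, with sources $v,3,2$, terminals $v,4,1$ and bottlenecks $u,h$ in the notation below. The pattern is therefore not new, and neither is the idea of testing a network on chosen inputs. What we add is a realization of the pattern on eight nodes of an undirected graph of diameter two, in which $v$ is both a source and a terminal, together with a direct proof for linear protocols.

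\section{The diameter lower bound fails on eight nodes}\label{sec:cx}

The graph $\G_8$ of Fig.~\ref{fig:g8} consists of a hub $h$, four numbered nodes $1,2,3,4$ adjacent to $h$, and a triangle with corners $u,v,w$. Nodes $1$ and $2$ are attached to $u$, node $3$ to $v$, and node $4$ to $w$.

\begin{figure}[h]
\begin{center}
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=0pt,minimum size=6mm}]
\node (h)  at (0,2.4)     {$h$};
\node (n3) at (-2.3,1.2)  {$3$};
\node (n1) at (-0.8,1.2)  {$1$};
\node (n2) at (0.8,1.2)   {$2$};
\node (n4) at (2.3,1.2)   {$4$};
\node (u)  at (0,0.1)     {$u$};
\node (v)  at (-1.6,-0.6) {$v$};
\node (w)  at (1.6,-0.6)  {$w$};
\draw (h)--(n1) (h)--(n2) (h)--(n3) (h)--(n4);
\draw (n1)--(u) (n2)--(u) (n3)--(v) (n4)--(w);
\draw (u)--(v) (v)--(w) (w)--(u);
\end{tikzpicture}
\caption{The graph $\G_8$.}\label{fig:g8}
\end{center}
\end{figure}

\begin{thm}\label{thm:main}
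The graph $\G_8$ has diameter $2$, and $AB\neq\frac18\1\1^T$ for all $A,B\in\M(\G_8)$. Hence Conjecture~\ref{conj} is false.
\end{thm}

\begin{proof}
Two numbered nodes are joined through the hub, the hub and a corner through a numbered node, and a numbered node reaches the other two corners through its own. All remaining pairs are adjacent, and $1,2$ are not, so the diameter is $2$.

Suppose that $AB=\frac18\1\1^T$. The paths $4\,h\,3$, $\;1\,u\,v$ and $v\,u\,2$ pass through the only relay of their endpoints, so by \eqref{eq:entry} the weights $a_{4h}$, $a_{1u}$ and $b_{u2}$ are nonzero.

Start from $\x=\e_2-\e_3$, whose average is $0$, and let $\y=B\x$. Nodes $1,4,w$ are adjacent to neither $2$ nor $3$, and $u$ is not adjacent to $3$, so $y_1=y_4=y_w=0$ and $y_u=b_{u2}$. The final states of nodes $4$ and $1$ are therefore
\[
a_{4h}\,y_h \qquad\text{and}\qquad a_{1h}\,y_h+a_{1u}b_{u2}.
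\]
Both must be $0$. But the first vanishes only if $y_h=0$, and then the second is $a_{1u}b_{u2}\neq0$.
\end{proof}

Adding more numbered nodes, each adjacent to $h$ and $u$, changes nothing in this proof except the factor $\frac18$. There is thus a counterexample of diameter two on $N$ nodes for every $N\geq8$.

\begin{remark}
The argument also applies to the ten-node graph of \cite{HJOV}. In the numbering used there, $4$ is the only relay of $\{1,6\}$, $\{2,6\}$ and $\{1,7\}$; $5$ is the only relay of $\{3,7\}$ and $\{2,8\}$; and the relays of $\{2,7\}$ are $4$ and $5$. If $AB=\frac1{10}\1\1^T$, then $a_{64}$, $a_{75}$ and $b_{52}$ are nonzero. Starting from $\e_2-\e_1$, nodes $6$ and $7$ end in the states $a_{64}y_4$ and $a_{74}y_4+a_{75}b_{52}$, which cannot both be $0$.
\end{remark}

\section{Graphs on which the diameter lower bound is attained}\label{sec:tight}

We now turn to the positive results of \cite{HJOV}. The case $d=D(\G)$ of the next statement is \cite[Theorem 3]{HJOV}. The proof goes back to Hoffman's polynomial of a regular graph \cite{Hof,HM}, and we claim no novelty for it. Using the minimal polynomial on both sides avoids the computation of the column constants made in \cite{HJOV}.

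\begin{thm}\label{thm:alg}
Let $M\in\M(\G)$ have minimal polynomial $(x-k)(x-\lambda_1)\cdots(x-\lambda_d)$, with $k,\lambda_1,\dots,\lambda_d$ real. Suppose that $\ker(M-kI)$ and $\ker(M^T-kI)$ are both spanned by $\1$. Then the matrices $M-\lambda_tI$ comply with $\G$, and their product in any order is a nonzero multiple of $\1\1^T$.
\end{thm}

\begin{proof}
The factors commute and differ from $M$ only on the diagonal. Their product $Q$ is nonzero by minimality, and $(M-kI)Q=Q(M-kI)=0$. Hence every column and every row of $Q$ is constant, so all its entries are equal.
\end{proof}

A connected graph is \emph{distance-regular} if, for any two nodes $i,j$ at distance $r$, the numbers of neighbors of $i$ at distances $r-1$, $r$ and $r+1$ from $j$ depend only on $r$. Such a graph is regular. The following is \cite[Proposition 7]{HJOV}, proved by the standard dimension count of \cite[Chapter 20]{Biggs}.

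\begin{cor}
Conjecture~\ref{conj} holds for distance-regular graphs.
\end{cor}

\begin{proof}
Let $M$ be the adjacency matrix, $k$ the degree and $D$ the diameter. The matrices whose $(i,j)$ entry depends only on the distance from $i$ to $j$ form a space of dimension $D+1$. It contains $I$ and, by distance-regularity, is stable under left multiplication by $M$. So the minimal polynomial of $M$ has degree at most $D+1$, and its roots are real because $M$ is symmetric.

We have $M\1=k\1$. Conversely, if $M\x=k\x$, every neighbor of a node maximizing $\x$ also maximizes $\x$, so $\x$ is constant. Theorem~\ref{thm:alg} now gives at most $D$ factors. We rescale one of them and add identity factors if needed.
\end{proof}

\section{The consensus number of $\G_8$ and the size of the proof}\label{sec:sharp}

Following \cite{HJOV}, the \emph{consensus number} of $\G$ is the least number of matrices of $\M(\G)$ whose product is $\frac1N\1\1^T$. The ten-node graph has consensus number $3$, and so does ours.

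\begin{prop}
The consensus number of $\G_8$ is $3$.
\end{prop}

\begin{proof}
Theorem~\ref{thm:main} gives the lower bound. For the upper bound, the hub first stores $S=x_h+x_1+x_2+x_3+x_4$, while each corner stores $T=x_u+x_v+x_w$. Next, each numbered node stores $(S+T)/8$. Last, the numbered nodes keep their states and every other node copies a numbered neighbor.
\end{proof}

The proof of Theorem~\ref{thm:main} involves only the six entries of $AB$ in positions $(4,2)$, $(4,3)$, $(1,2)$, $(1,3)$, $(1,v)$ and $(v,2)$. No graph of diameter two allows fewer. The first case below is an analogue of the two-terminal result in \cite{RL}.

\begin{prop}
Let $\G$ have diameter $2$, and let $F$ be a set of at most five positions. Then there are $A,B\in\M(\G)$ with $[AB]_{ij}=\frac1N$ for all $(i,j)\in F$.
\end{prop}

\begin{proof}
By scaling, it suffices to obtain the value $1$. Let $Z$ be the adjacency matrix plus the identity. Every pair of nodes has a relay, so $C=Z^2$ has positive entries.

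Suppose that each column contains at most two positions of $F$. We take $A=Z$ and choose each column $j$ of $B$ separately, setting it to zero if it contains no position of $F$. Otherwise let its positions lie in rows $i$ and $i'$, possibly equal. If $\{i,j\}$ and $\{i',j\}$ have a common relay $k$, take the column $\e_k$. If not, take $\e_k+\e_{k'}$, with $k$ a relay of the first pair and $k'$ a relay of the second; then $k\notin\Nb[i']$ and $k'\notin\Nb[i]$. In both cases $[AB]_{ij}=[AB]_{i'j}=1$. If each row contains at most two positions of $F$, we transpose this construction.

In the remaining case, some row $r$ and some column $s$ each contain at least three positions of $F$, so together they contain all of $F$. Set $a_{ik}=Z_{ik}/C_{is}$ and $b_{kj}=Z_{kj}C_{rs}/C_{rj}$. Then $[AB]_{ij}=C_{ij}C_{rs}/(C_{is}C_{rj})$, which equals $1$ when $i=r$ or $j=s$.
\end{proof}

\section{Conclusion}

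The failure of the definitive consensus conjecture can be seen on eight nodes, by following a single initial state for two steps. The argument uses six entries of the product of the update matrices, which is the minimum in diameter two. We have not proved that eight is the least number of nodes of a counterexample, and we leave this question open.

\end{document}
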